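# Exact Limits of Robustness and Simulation for Neural Geometric SDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh, Lim and Kim proposed Neural Geometric SDEs as a stable model for irregular time series. Their robustness bound does not tend to zero with the size $\rho$ of the distribution shift. We determine the best bound that does. We fix the depth $T$ and a constant noise matrix with rows $\sigma_i$. We consider bounded Lipschitz growth rates and initial states in a compact subset of the open positive orthant. Let $\kappa$ be the least value of $|w|^2$ for which the rows with $\langle\sigma_i,w\rangle\ge1$ are linearly dependent. If no such $w$ exists, the output is Lipschitz in $\rho$. Otherwise, the worst-case Wasserstein modulus is

$$\exp\Big(-(\kappa+o(1))\frac{(\log\log(1/\rho))^2}{2T}\Big),$$

which is worse than every Hölder modulus. Under a time regularity condition, the same dichotomy governs strong simulation. In the first case Euler's method has order $1/2$. In the second, its worst-case error is the expression above with $\rho=1/n$. For one smooth time-dependent drift, no adaptive solver using $n$ Brownian evaluations on average improves the constant $\kappa$. For scalar noise in width two, a network with a single hidden neuron attains the worst modulus.

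## 1 Introduction

Neural SDEs describe a latent state by a stochastic differential equation whose coefficients are neural networks. Oh et al. (2024) argue that these coefficients must be designed so that the output resists distribution shift and the equation can be discretized reliably. One of their designs is the Neural Geometric SDE (GSDE), in which a bounded network prescribes the growth rate of each coordinate.

For their Langevin-type model they obtain a Wasserstein bound that is linear in the shift $\rho$. For the GSDE, their bound contains the factor $1+\rho$ instead. It is natural to ask whether this factor can be replaced by $\rho$, or at least by a power of $\rho$. We show that the answer depends on the linear dependences among the rows of the noise matrix. The scalar noise of their stability proof and the diagonal noise of their experiments fall on opposite sides.

We make three contributions, under the assumptions of Section 3.1. First, we find the worst-case modulus of robustness for every constant noise matrix at every fixed depth. It is either Lipschitz or worse than every Hölder modulus, and in the latter case we give the leading constant in its exponent. Second, we show that in the latter case the same expression gives the worst-case simulation error. Euler's method attains it, and no adaptive solver improves the leading constant. Third, for scalar noise we exhibit a worst-case network with one hidden neuron. It also gives the exact exponent of the depth-uniform modulus when all growth rates are bounded above by a negative constant.

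## 2 Related Work & Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p(\Omega)$ norm, $\mathcal L(X)$ for the law of $X$, and $\mathcal W_1$ for the Wasserstein distance of order one. Exponentials, logarithms and minima of vectors are coordinatewise. Positive constants $c,C$ may change from line to line. For small $\rho>0$, put

$$\Psi(\rho)=\exp\Big(-\frac{(\log\log(1/\rho))^2}{2T}\Big).$$

Every positive power of $\Psi(\rho)$ decays more slowly than every positive power of $\rho$.

### 2.1 Regularity and approximation of SDEs

**Dependence on initial values.** Hairer et al. (2015) showed that degenerate noise can destroy regularity. Their Theorem 2.1 obtains a non-Lipschitz dependence from the exponential of an integrated geometric Brownian motion. Our lower bounds use the same amplification mechanism. For additive noise and drifts with polynomially growing derivatives and a Lyapunov condition, Jentzen et al. (2019, 2020) proved the upper bound $C_p|\log\rho|^{-p}$ for every $p$. They also gave non-Hölder examples in dimension at least five. Those upper and lower bounds do not match.

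**Slow approximation.** Hairer et al. (2015) gave a smooth equation for which Euler's method has no polynomial rate. This was extended to arbitrary nonadaptive methods by Jentzen et al. (2016), to adaptive methods by Yaroslavtseva (2017), and to dimension two by Gerencsér et al. (2017). We borrow from this line of work the use of successive time windows and rapidly oscillating coefficients.

The closest result is that of Müller-Gronbach and Yaroslavtseva (2018), whose coefficients have linearly growing derivatives, as a GSDE drift does. Their example is seven-dimensional, has only finitely many moments, and is approximated with order one by an adaptive method. A recent scalar construction (arXiv:2612.25913) defeats adaptive methods, but does not cover linearly growing derivatives. Our lower bound holds from dimension two, with all moments finite and against adaptive methods, and it has a matching upper bound.

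**Regularization by noise.** Our upper bounds use the transformation of Zvonkin (1974). For nondegenerate additive noise and bounded drift, regularity of the flow and Euler estimates are known (Mohammed et al., 2015; Dareiotis et al., 2023). We claim no novelty for that case. Veretennikov (1983) treated degenerate noise when the drift has two bounded derivatives in the noise-free variables. We need a quantitative estimate involving only one such derivative, and we prove it in Appendix B.1.

### 2.2 Limitations of the existing guarantee

Following the pathwise analysis of Liu et al. (2019), Theorem 3.6(ii) of Oh et al. (2024) states the bound

$$L_F\,e^{-(\sigma^2-2K)T/2}(1+\rho)$$

for large $T$. Here $K$ bounds the growth rate $\gamma$, the noise satisfies $\sigma^2>2K$, and $L_F$ is the Lipschitz constant of the readout.

Their dissipativity assumption cannot hold for a bounded $\gamma$ itself. We read it as a condition on the full drift $(z_i\gamma_i)_i$, so that it holds when all $\gamma_i\le-m<0$. On this reading the stated rate in $T$ is too fast. In dimension one, $\gamma\equiv-m$ gives the distance $e^{-mT}|z(0)-\tilde z(0)|$, which eventually exceeds the bound if $\sigma^2>4m$. We therefore do not use that theorem.

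The difficulty is that the local Lipschitz constant of $z_i\gamma_i(z)$ grows with $|z|$, even for bounded $\gamma$. During a rare excursion to size $\log(1/\rho)$, the drift can magnify a perturbation of size $\rho$ to order one. We determine when the noise prevents this.

## 3 Methodology

### 3.1 The model and its noise index

Let $W$ be a standard $q$-dimensional $(\mathcal F_t)$-Brownian motion. Let $\Sigma\in\mathbb R^{d\times q}$ have rows $\sigma_1,\dots,\sigma_d$. The Neural GSDE is

$$dz_i(t)=z_i(t)\big(\gamma_i(t,z(t))\,dt+\langle\sigma_i,dW(t)\rangle\big),\qquad 0\le t\le T.\tag{1}$$

Fix $K,L>0$ and $D\ge2$.

**Assumption 3.1.** The map $\gamma:[0,T]\times\mathbb R^d\to\mathbb R^d$ is Borel, with $|\gamma|\le K$ and $|\gamma(t,z)-\gamma(t,z')|\le L|z-z'|$. Initial states are $\mathcal F_0$-measurable and lie in $[1/D,D]^d$.

**Assumption 3.2** (for Euler's method). We have $|\gamma(t,z)-\gamma(s,z)|\le L(1+|z|)|t-s|$.

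Under Assumption 3.1, the coefficients of (1) are locally Lipschitz and have linear growth. Hence there is a unique strong solution. It is positive and has moments of all orders.

Define the *noise index*

$$\kappa=\kappa(\Sigma)=\inf\big\{|w|^2:\ \text{the family }(\sigma_i:\langle\sigma_i,w\rangle\ge1)\text{ is linearly dependent}\big\},$$

with $\inf\emptyset=\infty$. Rows are counted with multiplicity. A finite $\kappa$ is the squared distance from the origin to a finite union of closed polyhedra that avoid it. It is therefore positive and attained.

**Proposition 3.3.** We have $\kappa=\infty$ if and only if, for every minimal dependent family of rows, the coefficients of its linear relation all have the same sign. If $\kappa=\infty$ and no row vanishes, then $\operatorname{rank}\Sigma\ge d/2$.

The proof is in Appendix A.

### 3.2 Robustness under distribution shift

We allow perturbations of both the initial state and the drift. The latter covers a uniform perturbation of a controlled path on which $\gamma$ depends in a Lipschitz way. In the upper bounds of this section, $C$ and $o(1)$ are uniform given $\Sigma,K,L,T,D$.

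**Theorem 3.4 (Exact robustness).** Let $z,\tilde z$ solve (1) with the same $W$ and with growth rates $\gamma,\tilde\gamma$, both under Assumption 3.1. Suppose that $\|z(0)-\tilde z(0)\|_2\le\rho$ and $\sup|\gamma-\tilde\gamma|\le\rho$.

(i) If $\kappa=\infty$, then $\mathbb E|z(T)-\tilde z(T)|\le C\rho$.

(ii) If $\kappa<\infty$, then $\mathbb E|z(T)-\tilde z(T)|\le\Psi(\rho)^{\kappa-o(1)}$ as $\rho\to0$.

(iii) If $\kappa<\infty$, there is a smooth $\gamma^*$, independent of $\rho$, that satisfies Assumptions 3.1 and 3.2 and has $\sup_{i,t,z}\gamma_i^*<0$, with the following property. After relabelling coordinates, its solutions $z^\pm$ started at $(e^{\pm\rho/3},1,\dots,1)$ satisfy

$$\mathcal W_1\big(\mathcal L(z^+(T)),\mathcal L(z^-(T))\big)\ge\mathbb Ez_1^+(T)-\mathbb Ez_1^-(T)\ge\Psi(\rho)^{\kappa+o(1)}.$$

Parts (i) and (ii) also bound $\mathcal W_1$, and they pass to any Lipschitz readout. In (iii), $K$ and $L$ may be arbitrarily small. Thus neither dissipativity nor the condition $\sigma^2>2K$ improves the modulus.

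### 3.3 Numerical approximation

With $h=T/n$ and $\Delta W_k=W((k+1)h)-W(kh)$, Euler's method is

$$Z_0=z(0),\qquad Z_{k+1,i}=Z_{k,i}\big(1+h\gamma_i(kh,Z_k)+\langle\sigma_i,\Delta W_k\rangle\big).$$

A *solver* evaluates $W$ at finitely many times in $[0,T]$ and returns an estimate $\hat Z$ of $z(T)$. Each evaluation time, the decision to stop, and the output are measurable functions of the values seen so far and of an independent random seed. The solver knows the equation completely. Its *cost* is the expected number of evaluations.

**Theorem 3.5 (Exact simulation error).** Let Assumptions 3.1 and 3.2 hold.

(i) If $\kappa=\infty$, then $\mathbb E|z(T)-Z_n|\le Cn^{-1/2}$.

(ii) If $\kappa<\infty$, then $\mathbb E|z(T)-Z_n|\le\Psi(1/n)^{\kappa-o(1)}$ as $n\to\infty$.

(iii) If $\kappa<\infty$, take $\gamma=\gamma^*$ and $z(0)=(1,\dots,1)$. Uniformly over solvers of cost at most $n$,

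$$\mathbb E|z(T)-\hat Z|\ge\Psi(1/n)^{\kappa+o(1)}.$$

Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

**Remark 3.6.** The function $\gamma^*$ is time-dependent and is not a finite network. Both lower bounds also hold for finite ReLU networks with a final $\tanh$, under the same assumptions, if the network may depend on $\rho$ or $n$. See Appendix C.4.

## 4 Examples

### 4.1 Noise designs

The following values follow directly from the definition of $\kappa$.

| Noise | $\kappa$ |
|---|---|
| Diagonal, possibly with zero entries | $\infty$ |
| Scalar: $q=1$, all $\sigma_i=\sigma>0$, $d\ge2$ | $1/\sigma^2$ |
| Antithetic pairs $\pm e_1,\dots,\pm e_{d/2}$ | $\infty$ |
| Rows $e_1,\ e_2,\ (e_1+e_2)/\sqrt2$ | $2$ |
| Rows $e_1,\ e_2,\ -(e_1+e_2)/\sqrt2$ | $\infty$ |

The last two designs have the same rank and the same coordinate variances, so these quantities do not decide robustness. If every coordinate receives noise, Proposition 3.3 shows that a worst-case Hölder guarantee requires at least $d/2$ Brownian motions. For even $d$, antithetic pairs give a Lipschitz guarantee with exactly that many.

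### 4.2 One hidden neuron

Take $d=2$ and scalar noise $\sigma>0$. Fix $\mu>0$, put $m=\tanh\mu$, and let

$$\gamma_1(z)=\tanh\big(-\mu-\operatorname{ReLU}(z_2-z_1)\big),\qquad\gamma_2(z)=\tanh(-\mu).\tag{2}$$

This network is autonomous and satisfies $|\gamma|\le\sqrt2$ and $\gamma_i\le-m$.

**Theorem 4.1.** Let $w_T(\rho)$ be the $\mathcal W_1$ distance at depth $T$ between the solutions for (2) started at $(1,1)$ and $(1-\rho,1)$. As $\rho\to0$:

(i) For each fixed $T>0$, $w_T(\rho)=\Psi(\rho)^{1/\sigma^2+o(1)}$.

(ii) $\sup_{T>0}w_T(\rho)=(\log(1/\rho))^{-2m/\sigma^2+o(1)}$.

The upper bound in (ii) holds in any width for scalar noise $\sigma$, any $\gamma$ satisfying Assumption 3.1 on $[0,\infty)$ with all $\gamma_i\le-m$, and any initial states in $[1/D,D]^d$ at $L^2$ distance at most $\rho$.

The proof is in Appendix D. For fixed $m$, stronger scalar noise makes both moduli asymptotically worse.

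## 5 Conclusion

For a constant noise matrix and fixed depth, the index $\kappa$ determines the worst-case robustness of a Neural GSDE and whether it can be simulated at a polynomial rate. When $\kappa$ is finite, it gives the leading constant for both problems. Our results are asymptotic in fixed width. We have not treated time-dependent noise matrices, nor shown that a single finite network defeats every solver.

## A Proof for Section 3.1

**Proof of Proposition 3.3.** By scaling, $\kappa<\infty$ exactly when some minimal dependent family lies in an open half-space $\{\langle\cdot,w\rangle>0\}$. By Gordan's theorem, a finite family lies in such a half-space exactly when it has no nonzero relation with nonnegative coefficients. The relation of a minimal dependent family is unique up to scaling and has no zero coefficient. This proves the first claim.

For the second, choose $w$ orthogonal to no row. The rows with $\langle\sigma_i,w\rangle>0$ are independent, and so are those with $\langle\sigma_i,w\rangle<0$. Hence $d\le2\operatorname{rank}\Sigma$. ∎

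## B Partial Regularization and Proofs of the Upper Bounds

### B.1 Regularization in the noisy directions

**Lemma B.1.** Let $b=(f,g):[0,T]\times\mathbb R^k\times\mathbb R^l\to\mathbb R^k\times\mathbb R^l$ be Borel, bounded by $K$, and Lipschitz in $(x,r)$ uniformly in $t$. Suppose that it is $\Lambda$-Lipschitz in $r$, with $\Lambda\ge1$. Consider two solutions of

$$dx=f(t,x,r)\,dt+dB,\qquad dr=g(t,x,r)\,dt,$$

with the same standard Brownian motion $B$ and deterministic values at time $s$. Their difference $\delta$ satisfies

$$\|\delta(t)\|_2\le Ce^{C\Lambda(t-s)}|\delta(s)|,\qquad C=C(k,l,K).$$

In particular, the bound does not involve the Lipschitz constant in $x$.

**Proof.** The case $k=0$ is Gronwall's inequality, so assume $k\ge1$. Rescale time by $h=\varepsilon^2/((1+K^2)\Lambda)$ and space by $\sqrt h$. The new drift is bounded by $\varepsilon$ and is $\varepsilon$-Lipschitz in $r$. By the Markov property, it suffices to prove $\|\delta(t)\|_2\le C|\delta(0)|$ on $[0,1]$ for such drifts, for some $\varepsilon=\varepsilon(k,l)\in(0,1)$.

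Mollification preserves these bounds, and the mollified solutions converge by Gronwall's inequality. We may thus assume that $b$ is smooth with bounded derivatives.

*Step 1: the transformation.* Treating $r$ as a parameter, solve

$$\partial_tu+\tfrac12\Delta_xu+(f\cdot\nabla_x)u=-b,\qquad u(1,\cdot,\cdot)=0.$$

The Feynman–Kac solution is smooth with bounded derivatives. Put $\phi=b+(f\cdot\nabla_x)u$, and let $P_t$ be the heat semigroup in $x$. Then $u(t)=\int_t^1P_{s-t}\phi(s)\,ds$. The bound $\|\nabla P_t\phi\|_\infty\le Ct^{-1/2}\|\phi\|_\infty$ gives

$$\|\nabla_xu\|_\infty\le C\|\phi\|_\infty\le C\varepsilon(1+\|\nabla_xu\|_\infty),$$

$$\|\nabla_r\nabla_xu\|_\infty\le C\|\nabla_r\phi\|_\infty\le C\varepsilon(1+\|\nabla_xu\|_\infty+\|\nabla_r\nabla_xu\|_\infty).$$

For small $\varepsilon$, all of these quantities are at most $C\varepsilon$, and $\|\nabla_xu\|_\infty\le1/2$.

*Step 2: the Hessian along a Brownian path.* Let $\varphi(t,x)$ be bounded and smooth with bounded derivatives. Put $U(t)=\int_t^1P_{a-t}\varphi(a)\,da$ and $X_t=x+B_t-B_s$. We claim that

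$$\mathbb E\int_s^1|\nabla^2U(t,X_t)|^2\,dt\le C\|\varphi\|_\infty^2.\tag{3}$$

Work componentwise and set $V=\nabla U$. Then $\partial_tV+\frac12\Delta V=-\nabla\varphi$, $V(1)=0$, and $\|V\|_\infty\le C\|\varphi\|_\infty$. Itô's formula for $|V|^2$ yields

$$\mathbb E\int_s^1|\nabla V|^2\,dt\le2\,\mathbb E\int_s^1V\cdot\nabla\varphi\,dt.$$

Gaussian integration by parts gives

$$\mathbb E[V\cdot\nabla\varphi]=\frac{\mathbb E[\varphi V\cdot(X_t-x)]}{t-s}-\mathbb E[\varphi\operatorname{div}V]\le\frac{C\|\varphi\|_\infty^2}{\sqrt{t-s}}+C\|\varphi\|_\infty\mathbb E|\nabla V|.$$

Young's inequality proves (3).

*Step 3: a moving parameter.* Let $\beta$ be an $(\mathcal F_t)$-Brownian motion with any starting point. Let $r_t$ be adapted and 1-Lipschitz in time. We claim that, for every $s$,

$$\mathbb E\Big[\int_s^1|\nabla_x^2u(t,\beta_t,r_t)|^2\,dt\,\Big|\,\mathcal F_s\Big]\le C\varepsilon^2.\tag{4}$$

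Split $[s,1]$ into $2^j$ equal intervals, and let $\pi_j(t)$ be the left endpoint of the one containing $t$. Set $H_j(t)=\nabla_x^2u(t,\beta_t,r_{\pi_j(t)})$. In the conditional $L^2$ norm of (4), $H_0$ has norm at most $C\varepsilon$ by (3).

On an interval of level $j\ge1$, both $r_{\pi_j}$ and $r_{\pi_{j-1}}$ are constant and known at its left endpoint. They differ by at most $2^{-j}$. Apply (3), conditionally at that endpoint, to

$$\varphi=\phi(\cdot,\cdot,r_{\pi_j})-\phi(\cdot,\cdot,r_{\pi_{j-1}}),\qquad\|\varphi\|_\infty\le C\varepsilon2^{-j}.$$

Summing over the $2^j$ intervals shows that $H_j-H_{j-1}$ has norm at most $C\varepsilon2^{-j/2}$. Summing over $j$ and using bounded convergence proves (4).

*Step 4: comparison of solutions.* Call the two solutions $(x,r)$ and $(\tilde x,\tilde r)$. Put $\xi^\theta=\theta x+(1-\theta)\tilde x$ and

$$A_t=\int_0^1\int_0^t|\nabla_x^2u(s,\xi_s^\theta,r_s)|^2\,ds\,d\theta.$$

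The drift of $\xi^\theta$ is bounded by one. By Girsanov's theorem, $\xi^\theta$ is a Brownian motion under a measure $Q^\theta$ with $\mathbb E_{Q^\theta}(dP/dQ^\theta)^2\le e$.

Khasminskii's lemma states that if an adapted $a\ge0$ satisfies $\mathbb E[\int_s^1a\,dt\mid\mathcal F_s]\le1/2$ for all $s$, then $\mathbb E\exp\int_0^1a\,dt\le2$. For small $\varepsilon$, (4) lets us apply it under $Q^\theta$ to $a=48|\nabla_x^2u(t,\xi_t^\theta,r_t)|^2$. The Cauchy–Schwarz and Jensen inequalities then give $\mathbb Ee^{24A_1}\le3$.

Set $\zeta=\delta+u(t,x,r)-u(t,\tilde x,r)$, using the same $r$ in both terms. Then $|\delta|/2\le|\zeta|\le3|\delta|/2$. Suppressing time arguments, Itô's formula gives

$$\begin{aligned}d\zeta={}&\big\{b(\tilde x,r)-b(\tilde x,\tilde r)+\nabla_xu(\tilde x,r)[f(\tilde x,r)-f(\tilde x,\tilde r)]\\&\quad+[\nabla_ru(x,r)-\nabla_ru(\tilde x,r)]g(x,r)\big\}\,dt+[\nabla_xu(x,r)-\nabla_xu(\tilde x,r)]\,dB.\end{aligned}$$

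The drift is at most $C|\zeta|$ by Step 1. The squared norm of the diffusion coefficient is at most $4|\zeta|^2A_t'$. Hence $e^{-Ct-24A_t}|\zeta_t|^4$ is a nonnegative local supermartingale. By Cauchy–Schwarz,

$$\mathbb E|\zeta_t|^2\le\big(\mathbb Ee^{-24A_t}|\zeta_t|^4\big)^{1/2}\big(\mathbb Ee^{24A_1}\big)^{1/2}\le C|\zeta_0|^2.\qquad∎$$

**Corollary B.2.** Suppose that the rows $(\sigma_i)_{i\in I}$ are independent. Let $b(t,y)$ be bounded, uniformly Lipschitz in $y$, and $\Lambda$-Lipschitz in $y_{I^c}$, with $\Lambda\ge1$. The flow $\Phi$ of $dy=b\,dt+\Sigma\,dW$ satisfies

$$\|\Phi_{s,t}(y)-\Phi_{s,t}(y')\|_2\le Ce^{C\Lambda(t-s)}|y-y'|,$$

where $C$ depends only on $\Sigma$ and $\|b\|_\infty$.

**Proof.** Let $\Sigma_I$ be the submatrix of these rows, and put $G=\Sigma_I\Sigma_I^\top$. Use the coordinates

$$x=G^{-1/2}y_I,\qquad r=y_{I^c}-\Sigma_{I^c}\Sigma_I^\top G^{-1}y_I.$$

The noise of $x$ is a standard Brownian motion, and the noise $B'$ of $r$ is independent of it. Changing $r$ with $x$ fixed changes only $y_{I^c}$. Condition on $B'$, replace $r$ by $r-B'$, and apply Lemma B.1. ∎

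### B.2 Stability of approximate solutions

The process $y=\log z$ solves $dy=b(t,y)\,dt+\Sigma\,dW$, where $b_i(t,y)=\gamma_i(t,e^y)-|\sigma_i|^2/2$. Let $\hat y$ be adapted and càdlàg, and define its defect $R$ by

$$\hat y(t)=y(0)+\int_0^tb(s,\hat y(s))\,ds+\Sigma W(t)+R(t).$$

Put $R_0=2\sqrt d\log D+2KT+1$ and $\mathcal E=\{\sup_{t\le T}|R(t)|\le R_0\}$.

**Proposition B.3.** Under Assumption 3.1, suppose that $\sup_t\|R(t)\|_2\le\rho$. Then $\mathbb E[|e^{y(T)}-e^{\hat y(T)}|\mathbf 1_{\mathcal E}]$ is at most $C\rho$ if $\kappa=\infty$, and at most $\Psi(\rho)^{\kappa-o(1)}$ if $\kappa<\infty$.

**Proof.** Fix an integer $N\ge2$ and $\lambda\ge0$, and put $t_j=jT/N$. Let $\mathcal A_{N,\lambda}$ be the event that, for every $j<N$:

(a) $|\langle\sigma_i,W(t)-W(t_j)\rangle|\le\log N$ for all $i$ and all $t\in[t_j,t_{j+1}]$;

(b) the rows indexed by $I_j=\{i:\langle\sigma_i,W(t_j)\rangle>\lambda\}$ are independent.

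Condition (a) fails with probability at most $CN\exp(-cN\log^2N)$. We first show that

$$\big\|(e^{y(T)}-e^{\hat y(T)})\mathbf 1_{\mathcal A_{N,\lambda}\cap\mathcal E}\big\|_2\le\rho\exp\big(CN(e^\lambda+\log N)\big).\tag{5}$$

*Step 1: truncation.* Let $G_t\in\mathcal F_t$ be the event that (a), (b) and $|R|\le R_0$ hold up to time $t$. On $G_t$, for $s\le t$, both $y_i(s)$ and $\hat y_i(s)$ are at most $C_0+\langle\sigma_i,W(s)\rangle$, for a constant $C_0$. For each independent index set $I$, define

$$c_i^I=\begin{cases}C_0+N\log N,&i\in I,\\C_0+\lambda+\log N,&i\notin I,\end{cases}\qquad b^I(t,y)=b(t,y\wedge c^I).$$

On $G_t\cap\{I_j=I\}$, the drifts $b$ and $b^I$ agree along both paths during $[t_j,t_{j+1}\wedge t]$. The drift $b^I$ is Lipschitz in $y_{I^c}$ with constant $\Lambda=CNe^\lambda$. It is Lipschitz in $y$ with constant $\Lambda_*=C(N^N+Ne^\lambda)$. Denote its flow by $\Phi^I$.

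*Step 2: telescoping.* Divide $[t_j,t_{j+1}]$ into $M=\lceil\Lambda_*T\rceil$ equal parts, with endpoints $s_0,\dots,s_M$. On $G_{s_{k+1}}\cap\{I_j=I\}$, Gronwall's inequality bounds $|\hat y(s_{k+1})-\Phi^I_{s_k,s_{k+1}}(\hat y(s_k))|$ by

$$|R(s_{k+1})-R(s_k)|+e\Lambda_*\int_{s_k}^{s_{k+1}}|R(s)-R(s_k)|\,ds.$$

This expression has $L^2$ norm at most $8\rho$. On $G_{t_{j+1}}\cap\{I_j=I\}$,

$$\begin{aligned}\hat y(t_{j+1})-y(t_{j+1})={}&\Phi^I_{t_j,t_{j+1}}(\hat y(t_j))-\Phi^I_{t_j,t_{j+1}}(y(t_j))\\&+\sum_{k<M}\Big[\Phi^I_{s_{k+1},t_{j+1}}(\hat y(s_{k+1}))-\Phi^I_{s_{k+1},t_{j+1}}\big(\Phi^I_{s_k,s_{k+1}}(\hat y(s_k))\big)\Big].\end{aligned}$$

For the first difference, enlarge the event to $G_{t_j}$. For the $k$-th summand, enlarge it to $G_{s_{k+1}}\cap\{I_j=I\}$. Each outer flow is then independent of its arguments and of the event, so Corollary B.2 applies conditionally.

With $e_j=\|(\hat y(t_j)-y(t_j))\mathbf 1_{G_{t_j}}\|_2$, summing over $I$ gives

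$$e_{j+1}\le2^dCe^{Ce^\lambda}(e_j+8M\rho),\qquad e_0\le\rho.$$

Iterate this inequality, and use $|e^{y(T)}-e^{\hat y(T)}|\le CN^N|y(T)-\hat y(T)|$ on $G_T$. This proves (5).

*Step 3: the case $\kappa=\infty$.* Take $\lambda=0$. Condition (b) always holds, since otherwise a multiple of $W(t_j)$ would make $\kappa$ finite. Let $N_*$ be the first $N\ge2$ for which $\mathcal A_{N,0}$ occurs. It is almost surely finite, and $P(N_*=N)\le C\exp(-cN\log^2N)$. By (5) and Cauchy–Schwarz, the expectation is at most

$$\rho\sum_{N\ge2}e^{CN\log N}P(N_*=N)^{1/2}\le C\rho.$$

*Step 4: the case $\kappa<\infty$.* Fix $\tau\in(0,1)$, and put

$$\ell=\log\log(1/\rho),\qquad N=\lceil\ell^2\rceil,\qquad\lambda=(1-\tau)\ell.$$

For small $\rho$, the right side of (5) is at most $\sqrt\rho$. Condition (a) fails with probability at most $\exp(-c\ell^2\log^2\ell)$.

If (b) fails at $t_j$, then $W(t_j)/\lambda$ is admissible in the definition of $\kappa$. Hence $\sup_{t\le T}|W(t)|^2\ge\kappa\lambda^2$. This event has probability $\exp(-(\kappa+o(1))\lambda^2/(2T))$.

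On $\mathcal E$, both $e^{y_i(T)}$ and $e^{\hat y_i(T)}$ are at most $Ce^{\langle\sigma_i,W(T)\rangle}$, which has all moments. By Hölder's inequality, the contribution of $\mathcal A_{N,\lambda}^c$ is at most $C_\tau P(\mathcal A_{N,\lambda}^c)^{1-\tau}$. Let $\rho\to0$ and then $\tau\to0$. ∎

### B.3 Proof of Theorem 3.4(i), (ii)

Take $\hat y=\log\tilde z$. Its defect is

$$R(t)=\log\tilde z(0)-\log z(0)+\int_0^t(\tilde\gamma-\gamma)(s,\tilde z(s))\,ds.$$

Thus $|R|\le R_0$ always, and $\|R(t)\|_2\le(D+T)\rho$. Apply Proposition B.3, noting that $\Psi(C\rho)=\Psi(\rho)^{1+o(1)}$. ∎

### B.4 Proof of Theorem 3.5(i), (ii)

Let $\varphi(a)=\log(1+a)$ for $|a|\le1/2$, and $\varphi(a)=a-a^2/2$ otherwise. Then $\varphi(a)\le a$ and $|\varphi(a)-a+a^2/2|\le|a|^3$. Define

$$Y_0=y(0),\qquad Y_{k+1,i}=Y_{k,i}+\varphi(a_{k,i}),\qquad a_{k,i}=h\gamma_i(kh,e^{Y_k})+\langle\sigma_i,\Delta W_k\rangle.$$

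Since $\varphi(a)\le a$, the moments of $e^{Y_k}$ are bounded uniformly in $k$ and $n$. For $\hat y(t)=Y_{\lfloor t/h\rfloor}$, Assumption 3.2 gives, in every $L^p$,

$$R_i((k+1)h)-R_i(kh)=-\tfrac12\big(\langle\sigma_i,\Delta W_k\rangle^2-|\sigma_i|^2h\big)+O(h^{3/2}).$$

The leading terms are independent and centered, so $\max_k\|R(kh)\|_p\le C_p\sqrt h$. Before the end of a step, $R$ moves by at most $Ch+C\sup|W(t)-W(kh)|$, the supremum being over that step. Therefore $\sup_t\|R(t)\|_2\le C\sqrt h$. A union bound with $p=6$ gives $P(\mathcal E^c)\le Cn^{-2}$.

The event that some $|a_{k,i}|>1/2$ also has probability at most $Cn^{-2}$. Outside that event, $Z_n=e^{Y_n}$. Finally, $\|Z_n\|_2\le C$, since each step multiplies $\mathbb EZ_{k,i}^2$ by at most $1+Ch$. The exceptional events therefore contribute $O(1/n)$ to the error. Apply Proposition B.3 with $\rho=Cn^{-1/2}$, noting that $\Psi(Cn^{-1/2})=\Psi(1/n)^{1+o(1)}$. ∎

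## C Proofs of the Lower Bounds

### C.1 The construction

Let $w$ attain $\kappa<\infty$. Choose a nonzero relation $\sum_iv_i\sigma_i=0$ whose support $S$ is contained in $\{i:\langle\sigma_i,w\rangle\ge1\}$. These rows are nonzero, so $|S|\ge2$. Relabel and normalize so that $1,2\in S$ and $v_1=1$. Put $p=(\langle\sigma_i,w\rangle)_{i\in S}$, whose entries are at least one.

Fix $0<m\le\min(1/2,K/(2\sqrt d))$, and define

$$\eta_i(t,z)=\log z_i+(m+|\sigma_i|^2/2)t\quad(i\in S),\qquad r(t,z)=\sum_{i\in S}v_i\eta_i(t,z).$$

Choose smooth functions $\chi,\psi$ with values in $[0,1]$. The function $\chi$ equals one on $[-1/4,1/4]^S$ and has compact support in $(-1/2,1/2)^S$. The function $\psi$ has compact support in $(0,1)$, with $\int\psi\ge1/2$. Put

$$\alpha_k=e^{-\sqrt k},\qquad\omega_k=\exp\big(e^{k-2\sqrt k}\big),\qquad\psi_k(t)=\psi(k(T-t)-1),$$

$$g_k(t,z)=\chi(\eta-kp)\Big[\omega_k^{-2}\psi_k(t)\cos\Big(\frac{\omega_k\eta_2}{|\sigma_2|}\Big)+\alpha_k\psi(k(T-t))\tanh(e^kr)\Big].$$

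Set $g_k=0$ if $z_i\le0$ for some $i\in S$. The first term writes a small oscillatory signal into $r$ during $[T-2/k,T-1/k]$. The second amplifies $r$ during $[T-1/k,T]$. Define

$$\gamma_1^*=-m+\sum_{k\ge k_0}g_k,\qquad\gamma_i^*=-m\quad(i\ne1).$$

The supports of the $g_k$ are disjoint and locally finite, so $\gamma^*$ is smooth. On the support of $g_k$, we have $z_i\ge ce^k$ for all $i\in S$. Hence

$$|g_k|+|\nabla_zg_k|\le C(\omega_k^{-1}+\alpha_k),\qquad|\partial_tg_k|\le C(\omega_k^{-1}+\alpha_k)(1+|z|).$$

For sufficiently large $k_0\ge4/T$, Assumptions 3.1 and 3.2 hold and $\gamma_i^*\le-m/2$.

Start the solution at $(e^{r_0},1,\dots,1)$, where $|r_0|\le1/16$. Along it, $\eta_i=\langle\sigma_i,W\rangle$ for $i\in S\setminus\{1\}$. The noise cancels in $r$, so

$$r(t)=r_0+\int_0^t\sum_jg_j\,ds,\qquad\eta_1=\langle\sigma_1,W\rangle+r,\qquad z_1(t)=M(t)e^{r(t)},$$

where $M(t)=\exp(\langle\sigma_1,W(t)\rangle-(m+|\sigma_1|^2/2)t)$. For fixed $W$, the process $r$ solves a scalar locally Lipschitz ODE. Thus $z_1(T)$ is nondecreasing in $r_0$.

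**The rare event.** For large $k$, put

$$T_k=T-k^{-1/2},\qquad W'(t)=W(t)-kw\min(t/T_k,1).$$

Let $Q$ be the Cameron–Martin measure under which $W'$ is a Brownian motion. Set

$$\delta_0=\frac1{8\max_i|\sigma_i|},\qquad\mathcal T=\Big\{\sup_{t\le T}|W'(t)|\le\delta_0\Big\}.$$

The probability $c_*=Q(\mathcal T)>0$ does not depend on $k$. On $\mathcal T$,

$$\frac{dP}{dQ}=\exp\Big(-\frac{k\langle w,W'(T_k)\rangle}{T_k}-\frac{\kappa k^2}{2T_k}\Big)\ge\pi_k:=\exp\Big(-Ck-\frac{\kappa k^2}{2T_k}\Big).\tag{6}$$

Note that $\pi_k=\exp(-(\kappa+o(1))k^2/(2T))$. Write

$$\beta(t)=\frac{\langle\sigma_2,W(t)\rangle}{|\sigma_2|},\qquad J_k=\int_0^T\psi_k(t)\cos(\omega_k\beta(t))\,dt,\qquad r_1=r_0+\omega_k^{-2}J_k.$$

**Lemma C.1.** There is $c_0>0$ such that the following holds for large $k$. On $\mathcal T\cap\{|r_1|\ge\omega_k^{-4}\}$, the difference $z_1(T)-M(T)$ has the sign of $r_1$ and has absolute value at least $c_0$.

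**Proof.** We first show that only $g_k$ acts on $\mathcal T$. For $t\ge T_k$, we have $|\eta_2-kp_2|\le1/8$, so all other $g_j$ vanish. For $t<T_k$, a nonzero $g_j$ requires $t>T-2/j\ge T/2$, and hence $j<2\sqrt k$. But then $\eta_2\ge kp_2/2-1/8>jp_2+1/2$, so $g_j=0$.

It follows that $|r|\le1/16+T(\omega_k^{-2}+\alpha_k)\le1/8$. Hence $\chi(\eta-kp)=1$ for $t\ge T_k$, and $r(T-1/k)=r_1$. In the last window, $r'=\alpha_k\psi(k(T-t))\tanh(e^kr)$. This integrates to

$$\sinh(e^kr(T))=\sinh(e^kr_1)\exp\Big(\frac{\alpha_ke^k}{k}\int\psi\Big).$$

The exponent is at least $e^{k-\sqrt k}/(2k)\ge5\log\omega_k$. Thus $r(T)$ has the sign of $r_1$, and $|r(T)|\ge e^{-k}$. Finally, $M(T)\ge ce^k$ on $\mathcal T$, and $|e^r-1|\ge|r|/2$ for $|r|\le1$. ∎

### C.2 Proof of Theorem 3.4(iii)

Let $k$ be the least integer with $\omega_k\ge1/\rho$. Then $k=(1+o(1))\log\log(1/\rho)$. Since $|J_k|\le1/k$, the choices $r_0=\pm\rho/3$ give $\pm r_1\ge\omega_k^{-4}$ for small $\rho$.

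By Lemma C.1, $z_1^+(T)-z_1^-(T)\ge2c_0$ on $\mathcal T$. By monotonicity, the difference is nonnegative everywhere. By (6), its expectation is at least $2c_0c_*\pi_k=\Psi(\rho)^{\kappa+o(1)}$. Since $z\mapsto z_1$ is 1-Lipschitz, this also bounds $\mathcal W_1$ from below. ∎

### C.3 Proof of Theorem 3.5(iii)

Take $r_0=0$, and let $k$ be the least integer with $\omega:=\omega_k\ge n^3$. Then $k=(1+o(1))\log\log n$. Put $\xi=\sqrt k\,\omega J_k$. We show that under $Q$ the variable $\xi$ has order one, while the solver cannot predict its sign.

*Step 1: the size of $\xi$.* After $T_k$, the increments of $\beta$ are Brownian under $Q$. Itô's formula for $\psi_k(t)\cos(\omega\beta(t))$ gives

$$\xi=-2\sqrt k\int\psi_k(t)\sin(\omega\beta(t))\,d\beta(t)+O(\sqrt k/\omega),$$

with a deterministic bound on the remainder. The Burkholder–Davis–Gundy inequality gives $\mathbb E_Q\xi^4\le C$. For $t\ge t_*:=T-2/k$,

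$$\mathbb E_Q[\sin^2(\omega\beta(t))\mid\mathcal F_{t_*}]\ge\tfrac12\big(1-e^{-2\omega^2(t-t_*)}\big).$$

Since $\int\psi^2\ge1/4$, Itô's isometry yields $\mathbb E_Q[\xi^2\mid\mathcal F_{t_*}]\ge1/4$ for large $k$.

Let $\mathcal T_k=\{\sup_{t\le t_*}|W'(t)|\le\delta_0\}$. It contains $\mathcal T$, and $Q(\mathcal T_k\setminus\mathcal T)\to0$ by continuity of Brownian paths. We have $\mathbb E_Q[\xi^2\mathbf 1_{\mathcal T_k}]\ge c_*/4$. The fourth moment bound and Hölder's inequality give

$$\mathbb E_Q[|\xi|\mathbf 1_{\mathcal T_k}]\ge c_1>0.\tag{7}$$

*Step 2: what the solver sees.* Let $\nu$ be its number of evaluations. By (6) and Markov's inequality,

$$Q(\mathcal T\cap\{\nu>n^2\})\le\frac1{n\pi_k}\longrightarrow0.$$

Let $\mathcal G$ be generated by the seed, the path of $W$ on $[0,t_*]$, the value $W(T)$, and the first $\nu\wedge n^2$ observations. Under $Q$ and given $\mathcal G$, the remaining path consists of independent Brownian bridges between at most $n^2+2$ nodes. This follows by induction on the observations, because each new node is determined by the information already conditioned on.

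For $t\in[t_*,T]$, let $\Delta(t)$ be the distance to the nearest node. The variable $\beta(t)$ is conditionally Gaussian, with variance at least $\Delta(t)/2$. Therefore

$$|\mathbb E_Q[\xi\mid\mathcal G]|\le\sqrt k\,\omega\int_{t_*}^Te^{-\omega^2\Delta(t)/4}\,dt\le\frac{8\sqrt k(n^2+2)}{\omega}\longrightarrow0.\tag{8}$$

*Step 3: the solver guesses the wrong sign.* On $\{\nu\le n^2\}$, let $s=1$ if $\hat Z_1\ge M(T)$, and $s=-1$ otherwise. On $\{\nu>n^2\}$, put $s=1$. Both $s$ and $\mathcal T_k$ are $\mathcal G$-measurable. By (7) and (8), for large $n$,

$$\mathbb E_Q[(s\xi)^-\mathbf 1_{\mathcal T_k}]=\tfrac12\mathbb E_Q[(|\xi|-s\xi)\mathbf 1_{\mathcal T_k}]\ge c_1/3.$$

Cauchy–Schwarz now gives $Q(\mathcal T_k\cap\{s\xi\le-c_1/6\})\ge c_2>0$. Consequently, the event

$$\mathcal T\cap\{\nu\le n^2\}\cap\{s\xi\le-c_1/6\}$$

has $Q$-probability at least $c_2/2$ for large $n$, uniformly over solvers.

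On this event, $r_1=\xi/(\sqrt k\,\omega^3)$ has sign $-s$ and absolute value at least $\omega^{-4}$. By Lemma C.1, $z_1(T)$ lies at distance at least $c_0$ from $M(T)$, on the side opposite to $\hat Z_1$. By (6),

$$\mathbb E|z(T)-\hat Z|\ge c_0c_2\pi_k/2=\Psi(1/n)^{\kappa+o(1)}.\qquad∎$$

### C.4 Details for Remark 3.6

For given $\rho$ or $n$, both proofs remain valid with $\gamma_1=-m+g_k$. The function $\operatorname{artanh}(-m+g_k)$ is constant outside a compact set in the variables $(t,z_S)$. Interpolate it linearly on the standard triangulation of a fine cubic grid.

Each partial derivative of the interpolant is a difference quotient in that coordinate. The derivative bounds of Section C.1 therefore persist up to a constant, which gives Assumptions 3.1 and 3.2 for large $k$.

The interpolant is continuous and has finitely many affine pieces. Every such function is a finite ReLU network (Arora et al., 2018, Theorem 2.1). After applying $\tanh$, these networks converge uniformly to $-m+g_k$ as the mesh shrinks. By Theorem 3.4(ii), the terminal states converge in $L^1$. A sufficiently fine mesh thus preserves half of each lower bound. ∎

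## D Proof for Section 4.2

**Proof of Theorem 4.1.** Put $\Gamma(t)=\exp(\sigma W(t)-(m+\sigma^2/2)t)$.

*Lower bounds.* The solution from $(1,1)$ is $(\Gamma,\Gamma)$. The solution from $(1-\rho,1)$ is $(\Gamma e^{-r},\Gamma)$, where $r(0)\ge\rho$ and

$$r'=\tanh\big(\mu+\Gamma(1-e^{-r})\big)-\tanh\mu\ge c\min\{1,\Gamma\min(r,1)\}.$$

Here $c>0$ depends only on $\mu$. Hence $r$ increases, and

$$w_T(\rho)\ge\mathbb E\big[\Gamma(T)(1-e^{-r(T)})\big].$$

Suppose that $\Gamma\ge A\ge1$ throughout an interval of length $\theta$, with $cA\theta\ge\log(1/\rho)$. On this interval, $r'\ge cAr$ while $r\le1/A$. Thus $r\ge1/A$ at its end.

For (i), take $\ell=\log\log(1/\rho)$, $\theta=1/\ell$ and $A=\ell e^\ell/c$. By independent increments,

$$P(\Gamma\ge A\text{ on }[T-\theta,T])\ge P(\Gamma(T-\theta)\ge2A)\,P\Big(\inf_{s\le\theta}\Gamma(s)\ge\tfrac12\Big)=\Psi(\rho)^{1/\sigma^2+o(1)}.$$

On this event, $\Gamma(T)(1-e^{-r(T)})\ge1/2$. This gives the lower bound in (i).

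For (ii), take

$$A=\frac{\log(1/\rho)}c,\qquad T_0=\frac{\log(2A)}{m+\sigma^2/2},\qquad T=T_0+2.$$

The Gaussian tail gives $P(\Gamma(T_0)\ge2A)=A^{-1-2m/\sigma^2+o(1)}$. Given this event, $\Gamma\ge A$ on $[T_0,T]$ with probability bounded below. The first unit of time takes $r$ to at least $1/A$. During the second, $r'\ge c$. Thus $\Gamma(T)(1-e^{-r(T)})\ge A(1-e^{-c})$, and $w_T(\rho)\ge A^{-2m/\sigma^2+o(1)}$.

*Upper bounds.* The upper bound in (i) is Theorem 3.4(ii). For (ii), consider any $\gamma$ allowed in the last sentence of the theorem. All coordinates of $z$ and $\tilde z$ are at most $D\Gamma$. The difference $\delta=\log z-\log\tilde z$ has no noise term and satisfies $|\delta'|\le LD\Gamma|\delta|$. With $J=\int_0^T\Gamma(t)\,dt$,

$$|z(T)-\tilde z(T)|\le D\Gamma(T)\min\big\{\sqrt d,\ D|z(0)-\tilde z(0)|e^{LDJ}\big\}.$$

Put $a=\log(1/\rho)/(2LD)$. The initial states are independent of $W$, so the event $\{J\le a\}$ contributes at most $D^2\sqrt\rho$ to the expectation.

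For $1<p<1+2m/\sigma^2$, we have $\|\Gamma(t)\|_p=e^{-c_pt}$ with $c_p>0$. Hence $\|J\|_p\le1/c_p$ for every $T$. The Hölder and Markov inequalities give

$$\mathbb E[\Gamma(T)\mathbf 1_{\{J>a\}}]\le\|\Gamma(T)\|_p\,P(J>a)^{1-1/p}\le C_pa^{-(p-1)},$$

uniformly in $T$. Letting $p\uparrow1+2m/\sigma^2$ completes the proof. ∎
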